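\documentclass[conference,twoside,10pt]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\usepackage{hyperref}
\newcommand{\Tn}{T_{\mathbf{n}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{\bf Boundary Stabilization of the Heat Equation on Convex\\ Domains via Modal Decomposition with Few Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modal boundary controller of Munteanu stabilizes $\partial_tu=\Delta u+\lambda u$ by means of one lifting operator per unstable mode, hence of the order of $\lambda^{n/2}$ lifts in dimension $n$. We ask how many lifts are needed, and how large the gain matrix must be, when the whole boundary is actuated and $\lambda$ is large. On every bounded convex $\mathcal{C}^3$ domain with inradius $r$, we prove that $r\sqrt{\lambda}/\pi+O(\ln^2\lambda)$ lifts suffice. The constant $1/\pi$ is attained on balls. For explicit parameters, the norm of the gain matrix is $e^{2r\sqrt{\lambda}}$ up to powers of $\lambda$, and no tuning of the original controller with parameters at least one gives a smaller exponent. In two and three dimensions, the closed loop decays exponentially in $H^2$ and in the max norm, with an overshoot at most $e^{r\sqrt{\lambda}}$ times a power of $\lambda$. The proof treats each lift as a sample of a Fourier transform on a sphere, and combines the samples by rational interpolation.
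\end{abstract}

\section{Introduction}

Reaction--diffusion equations describe the competition between growth and spreading in chemical reactors and living tissues. When the reaction is strong, or the domain is large, many modes are unstable. It then matters how fast the complexity and the gain of a boundary controller grow with the instability.

Modal decomposition gives explicit controllers for $\partial_tu=\Delta u+\lambda u$ on general domains. In \cite{Barbu}, the input is carried into the domain by a single elliptic lifting operator (a \emph{lift}, for short), and one inverts a Gram matrix built from the normal derivatives of the $N$ unstable eigenfunctions. This matrix can be singular. The remedy found in \cite{Munteanu} is to use $N$ lifts and to invert the sum of the $N$ associated Gram matrices. We call the inverse $A$ the \emph{gain matrix}. This construction underlies the output feedback of \cite{LMP}, and it is shown in \cite{Source} to give exponential decay in $H^2$ and in the max norm. Since $N$ is of order $\lambda^{n/2}$, there is a wide gap between one lift and $N$ lifts. To our knowledge, neither the number that is really needed nor the growth of $A$ with $\lambda$ has been studied.

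Quantitative estimates exist for other designs, in terms of a prescribed decay rate $\omega$ that plays the same role as $\lambda$. Costs of the form $e^{C\sqrt{\omega}}$ are obtained by one-dimensional backstepping in \cite{CoronNguyen}, and for distributed controls in any dimension in \cite{Xiang}; see also the linear-quadratic approach of \cite{XXZ1}. Backstepping kernels are explicit on balls \cite{VK}. For boundary control by modal decomposition, the closest estimate we know is the bound $e^{C\sqrt{\omega}\ln\omega}$ of \cite{XXZ2}, which is one-dimensional.

We work in the setting of \cite{Source}, where the whole boundary is actuated, and show that on convex domains both questions are governed by the inradius $r$. For large $\lambda$, about $r\sqrt{\lambda}/\pi$ lifts suffice in every dimension, and balls require that many. These lifts already give $\ln\|A\|=2r\sqrt{\lambda}+O(\ln\lambda)$. On every convex domain, $N$ lifts with parameters at least one can do no better. In $2$-D and $3$-D, we also bound the constants in the $H^2$ and max-norm estimates of \cite{Source}, for this design, by $e^{r\sqrt{\lambda}}$ times a power of $\lambda$. Without convexity, $O(\sqrt{\lambda})$ lifts still suffice. If the boundary is analytic, this order is necessary for a gain matrix of size $e^{O(\sqrt{\lambda})}$.

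Our starting point is that the Gram matrix of the lift with parameter $\gamma$ controls the Fourier transform of a sum of unstable modes on the sphere $|\xi|^2=\lambda+\gamma$. We interpolate between these spheres by a rational function of $|\xi|^2$, and then pass from high to low frequencies by a maximum principle in which the inradius appears.

Section~\ref{sec2} collects preliminary material and Section~\ref{sec3} describes the controller. The main result is in Section~\ref{sec4}, the lower bounds are in Section~\ref{sec5}, and examples are in Section~\ref{sec6}.

\textit{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $x\cdot y:=\sum_jx_jy_j$, without conjugation for complex vectors. The norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$ are $\|\cdot\|_\Omega$ and $\|\cdot\|_{\partial\Omega}$, and likewise for inner products. Functions on $\Omega$ are extended by zero, and $\hat f(\xi):=\int f(x)e^{-\ii x\cdot\xi}dx$. The inradius of a set is the radius of the largest open ball it contains. The constants $c,C>0$ depend only on $\Omega$ and may change from line to line. We assume throughout that $\lambda\geq\lambda_\Omega$, where $\lambda_\Omega$ is large and depends only on $\Omega$. Finally, $a\lesssim b$ means $a\leq\lambda^Cb$.

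\section{Preliminaries}\label{sec2}

Let $\Omega\subset\R^n$, $n\geq2$, be a bounded domain with $\mathcal{C}^3$ boundary, outward unit normal $\mathbf{n}$, and inradius $r$. Convexity is assumed only where stated. We use the standard trace theorems and the $H^2$ and $H^3$ estimates for the Dirichlet problem \cite{Evans,Grisvard}.

\subsection{The Heat Operator}

Let $\mathcal{A}:=\Delta+\lambda$ on $D(\mathcal{A}):=H^2(\Omega)\cap H_0^1(\Omega)$. Let $\{\varphi_j\}$ be a real orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\varphi_j=\lambda_j\varphi_j$, $\lambda_1<\lambda_2\leq\cdots$, and $\varphi_1>0$. The eigenvalues of $\mathcal{A}$ are $\mu_j:=\lambda-\lambda_j$. By Weyl's law, the number $N$ of nonnegative ones satisfies $c\lambda^{n/2}\leq N\leq C\lambda^{n/2}$. We set
\begin{align*}
E_\lambda&:=\mathrm{span}\{\varphi_1,\ldots,\varphi_N\},\\
A_o&:=\mathrm{diag}(\mu_1,\ldots,\mu_N).
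\end{align*}

\subsection{The Normal Trace Operator}

The operator $\Tn h:=\nabla h\cdot\mathbf{n}$ satisfies
\begin{align}
\|\Tn h\|_{\partial\Omega}\leq C\|\Delta h\|_\Omega\quad\forall h\in D(\mathcal{A}).\label{trace}
\end{align}
Let $\psi_j:=\Tn\varphi_j$. To $f=\sum_{j\leq N}f_j\varphi_j\in E_\lambda$ we attach the $L^2(\partial\Omega)$-valued rational function
\begin{align}
R_f(s):=\Tn(s+\Delta)^{-1}f=\sum_{j=1}^N\frac{f_j\psi_j}{s-\lambda_j}.\label{defR}
\end{align}
Green's formula gives
\begin{align}
(|\xi|^2-\lambda_j)\hat\varphi_j(\xi)=\int_{\partial\Omega}\psi_j(x)e^{-\ii x\cdot\xi}dS(x).\label{green}
\end{align}
Hence, whenever $|\xi|^2\notin\{\lambda_1,\ldots,\lambda_N\}$,
\begin{align}
\hat f(\xi)=\int_{\partial\Omega}R_f(|\xi|^2)(x)\,e^{-\ii x\cdot\xi}dS(x).\label{sample}
\end{align}

\subsection{The Fourier Transform on a Convex Set}

The inradius enters through the next lemma, which is proved in the Appendix. In one dimension, it is a classical Phragm\'en--Lindel\"of estimate.

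\begin{lemma}\label{lemF}
In any dimension, let $F$ be the Fourier transform of a finite complex measure supported in a compact convex set with inradius $r>0$. Then, for real $\xi$ with $|\xi|<k$,
\begin{align*}
|F(\xi)|\leq e^{r\sqrt{k^2-|\xi|^2}}\sup_{\eta\text{ real},\ |\eta|\geq k}|F(\eta)|.
\end{align*}
\end{lemma}

\section{Problem Formulation}\label{sec3}

The control system is
\begin{equation*}
\Sigma:\left\{\begin{aligned}
&\partial_tu=\Delta u+\lambda u&&\text{on }\Omega\times(0,+\infty),\\
&u=v&&\text{on }\partial\Omega\times[0,+\infty),\\
&u(\cdot,0)=u_o&&\text{on }\Omega.
\end{aligned}\right.
\end{equation*}
As in \cite{Source}, a strong solution is one that belongs to $\mathcal{C}([0,+\infty);H^2(\Omega))\cap\mathcal{C}^1([0,+\infty);L^2(\Omega))$. Let $U:=(\langle u,\varphi_j\rangle_\Omega)_{j\leq N}$ and $\mathcal{L}:=(\psi_j)_{j\leq N}$. By Green's formula,
\begin{align}
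\dot U=A_oU-\int_{\partial\Omega}v\,\mathcal{L}\,dS.\label{modes}
\end{align}

\subsection{The Controller in \cite{Munteanu} with $m$ Lifts}

Choose parameters $0<\gamma_1<\cdots<\gamma_m$. Let $B$ be the matrix with entries $\langle\psi_j,\psi_l\rangle_{\partial\Omega}$, $j,l\leq N$, and set
\begin{align*}
M_{\gamma_i}&:=(\gamma_iI+A_o)^{-1},&B_i&:=M_{\gamma_i}BM_{\gamma_i},\\
Q&:=\textstyle\sum_{i=1}^mB_i,&s_i&:=\lambda+\gamma_i.
\end{align*}
If $Q$ is invertible, we let $A:=Q^{-1}$ and
\begin{align}
v:=\sum_{i=1}^mv_i,\quad v_i(x,t):=(M_{\gamma_i}AU(t))\cdot\mathcal{L}(x).\label{ctrl}
\end{align}
In \cite{Munteanu,LMP,Source}, $m=N$ and each $v_i$ is extended to $\Omega$ by its own lifting operator $D_{\gamma_i}$. This is why we call $m$ the number of lifts. It is not the number of actuators, since $v$ takes values in the span of $\psi_1,\ldots,\psi_N$ for every $m$. The case $m=1$ corresponds to \cite{Barbu}.

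If $f\in E_\lambda$ has the coefficient vector $\mathbf{f}$, then
\begin{align}
\mathbf{f}^\top Q\mathbf{f}=\sum_{i=1}^m\|R_f(s_i)\|_{\partial\Omega}^2=:\varepsilon(f)^2.\label{eps}
\end{align}
Taking $\mathbf{f}=AU$ gives
\begin{align}
v_i=R_f(s_i),\qquad\varepsilon(f)=|A^{1/2}U|.\label{vi}
\end{align}
In particular, $\|A\|$ is the maximum of $\sum_i\|v_i\|_{\partial\Omega}^2$ over $|U|=1$.

\begin{definition}
We denote by $m^*$ the least $m$ such that the only $h\in E_\lambda$ satisfying
\begin{align}
\Tn\Delta^lh=0\quad\text{for }0\leq l<m\label{vanish}
\end{align}
is $h=0$.
\end{definition}

By duality, $m^*$ is the controllability index of \eqref{modes}. One has $m^*\leq N$, because the spectral projections in $E_\lambda$ are polynomials in $\Delta$ of degree less than $N$, and no eigenfunction has zero normal derivative. The second item of the next lemma rests on the Lyapunov function $U^\top AU$ of \cite{Munteanu}.

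\begin{lemma}\label{lemC}
For any $0<\gamma_1<\cdots<\gamma_m$, the following hold.
\begin{itemize}
\item[(i)] $Q$ is invertible if and only if $m\geq m^*$.
\item[(ii)] In that case, under \eqref{ctrl}, $Y:=A^{1/2}U$ satisfies
\begin{align*}
|Y^{(l)}(t)|\leq\gamma_m^l\|A\|^{1/2}\|u_o\|_\Omega\,e^{-\gamma_1t}\quad\forall l\geq0.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Each $f\in E_\lambda$ equals $\prod_i(s_i+\Delta)h$ for a unique $h\in E_\lambda$, and then $R_f(s_i)=\Tn\prod_{l\neq i}(s_l+\Delta)h$. These $m$ products form a basis of the polynomials of degree less than $m$. So $\varepsilon(f)=0$ is equivalent to \eqref{vanish}, which proves (i).

Since $BM_{\gamma_i}=(\gamma_iI+A_o)B_i$, equation \eqref{modes} becomes $\dot U=-\sum_i\gamma_iB_iAU$. Thus $\dot Y=-A^{1/2}(\sum_i\gamma_iB_i)A^{1/2}Y$. The matrix $A^{1/2}(\sum_i\gamma_iB_i)A^{1/2}$ is symmetric with spectrum in $[\gamma_1,\gamma_m]$, which proves (ii).
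\end{proof}

Our objective is to estimate $m^*$, and to find how small $\|A\|$ can be made.

\section{Stabilization with Few Lifts}\label{sec4}

The parameters depend only on $n$, $r$ and $\lambda$. Let
\begin{align*}
k:=\sqrt{\lambda+2},\quad J:=\lceil rk/\pi\rceil,\quad q:=\lceil(n+3)\ln k\rceil.
\end{align*}
Let $b_1,\ldots,b_m$ be the list made of
\begin{itemize}
\item the numbers $k\sqrt{1-j^2/J^2}$, for $0\leq j<J$;
\item the numbers $2^l$, for $0\leq l\leq\lfloor\log_2k\rfloor$, each repeated $q$ times.
\end{itemize}
For large $\lambda$, all of them lie in $[1,k]$. The function
\begin{align*}
\Phi(y):=2\sum_{l=1}^m\arctan(y/b_l)
\end{align*}
increases from $0$ to $m\pi$ on $[0,+\infty)$. For $1\leq i\leq m$, we set
\begin{align}
\gamma_i:=2+y_i^2,\quad\text{where }\Phi(y_i)=(i-\tfrac12)\pi.\label{gains}
\end{align}

\begin{theorem}\label{thm1}
Let $\Omega\subset\R^n$, $n\geq2$, be a bounded convex $\mathcal{C}^3$ domain with inradius $r$, and let $\lambda\geq\lambda_\Omega$. For the parameters \eqref{gains}, the matrix $Q$ is invertible, and
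\begin{align}
m^*\leq m&\leq\frac{r}{\pi}\sqrt{\lambda}+C\ln^2\lambda,\label{count}\\
\|A\|&\leq\lambda^Ce^{2r\sqrt{\lambda}}.\label{gain}
\end{align}
Suppose moreover that $n\leq3$. Then, for every $u_o\in H^2(\Omega)$ with $u_o|_{\partial\Omega}=v(\cdot,0)$, the system $\Sigma$ under \eqref{ctrl} has a unique strong solution, and for all $t\geq0$,
\begin{align}
&\|u(\cdot,t)\|_{H^2(\Omega)}+\|u(\cdot,t)\|_{L^\infty(\Omega)}\notag\\
&\qquad\qquad\leq\lambda^Ce^{r\sqrt{\lambda}}\,\|u_o\|_{H^2(\Omega)}\,e^{-\sigma t},\label{decay}
\end{align}
where $\sigma:=\min\{1,|\mu_{N+1}|\}$.
\end{theorem}

\begin{remark}
Any rate $\omega>0$ is reached by designing the controller for $\lambda+\omega$ and applying Theorem~\ref{thm1} to $e^{\omega t}u$. The overshoot is then at most $(\lambda+\omega)^Ce^{r\sqrt{\lambda+\omega}}$.
\end{remark}

\begin{remark}
Every $h\in E_\lambda\cap H_0^{2m}(\Omega)$ satisfies \eqref{vanish}. So \eqref{count} shows that, on a convex domain, a nonzero element of $E_\lambda$ can belong to $H_0^p(\Omega)$ only if $p\leq2r\sqrt{\lambda}/\pi+C\ln^2\lambda$. For $p=1$, the same inequality without remainder is the Hersch--Protter bound $\lambda_1\geq\pi^2/(4r^2)$ \cite{Hersch,Protter}.
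\end{remark}

\subsection{Proof of Theorem \ref{thm1}}

We have $m=J+q(1+\lfloor\log_2k\rfloor)$, which gives the second inequality in \eqref{count}. Moreover,
\begin{align*}
\tfrac{\pi}{2}=m\pi-\Phi(y_m)=2\textstyle\sum_l\arctan(b_l/y_m)\leq2mk/y_m,
\end{align*}
so that $2<\gamma_1<\gamma_m\leq C\lambda^2$. The rest follows from the next lemma.

\begin{lemma}\label{lemK}
Under the hypotheses of Theorem~\ref{thm1}, every $f\in E_\lambda$ satisfies
\begin{align}
\|f\|_\Omega\lesssim e^{r\sqrt{\lambda}}\,\varepsilon(f).\label{key1}
\end{align}
If $n\leq3$, it also satisfies
\begin{align}
\max_i\|R_f(s_i)\|_{H^{3/2}(\partial\Omega)}\lesssim\varepsilon(f).\label{key2}
\end{align}
\end{lemma}

By \eqref{eps} and \eqref{key1}, $Q$ is invertible and \eqref{gain} holds. Lemma~\ref{lemC}(i) then gives $m^*\leq m$.

Now let $n\leq3$, and set $\Gamma:=e^{r\sqrt{\lambda}}\|u_o\|_{H^2(\Omega)}$. The equation $\dot U=-\sum_i\gamma_iB_iAU$ determines $U$, and hence $v$. By \eqref{trace} and \eqref{eps}, $\|Q\|\lesssim1$. Therefore \eqref{vi}, \eqref{gain}, \eqref{key2} and Lemma~\ref{lemC}(ii) yield
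\begin{align}
|U^{(l)}(t)|+\|\partial_t^lv(\cdot,t)\|_{H^{3/2}(\partial\Omega)}\lesssim\Gamma e^{-2t},\quad l\leq2.\label{vbound}
\end{align}
Let $D:H^{3/2}(\partial\Omega)\to H^2(\Omega)$ be the harmonic extension. In terms of $w:=u-Dv$, the system reads
\begin{align*}
\dot w=\mathcal{A}w+\phi,\qquad\phi:=\lambda Dv-D\partial_tv.
\end{align*}
Here $w(0)\in D(\mathcal{A})$ and $\phi$ is smooth in time, so there is a unique strong solution. The unstable modes of $w+Dv$ solve \eqref{modes} with the same input and initial value as $U$. They thus equal $U$, and \eqref{ctrl} holds.

Let $\Pi$ be the orthogonal projection onto $E_\lambda^\perp$, where $e^{t\mathcal{A}}$ has norm at most $e^{-\sigma t}$. For $l\in\{0,1\}$,
\begin{align*}
\Pi w^{(l)}(t)=e^{t\mathcal{A}}\Pi w^{(l)}(0)+\int_0^te^{(t-\tau)\mathcal{A}}\Pi\phi^{(l)}(\tau)d\tau,
\end{align*}
with $\dot w(0)=\mathcal{A}w(0)+\phi(0)$. Since $\sigma\leq1$, \eqref{vbound} gives $\|\Pi w^{(l)}(t)\|_\Omega\lesssim\Gamma e^{-\sigma t}$. Consequently,
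\begin{align*}
\|\partial_t^lu\|_\Omega\leq|U^{(l)}|+\|\Pi w^{(l)}\|_\Omega+\|D\partial_t^lv\|_\Omega\lesssim\Gamma e^{-\sigma t}.
\end{align*}
We finish as in \cite{Source}. The identity $\Delta u=\partial_tu-\lambda u$ bounds $\|\Delta u\|_\Omega$. Together with \eqref{vbound}, the elliptic estimate then bounds $\|u\|_{H^2(\Omega)}$. Finally, $H^2(\Omega)\subset L^\infty(\Omega)$ for $n\leq3$. This proves \eqref{decay}.

\subsection{Proof of \eqref{key1}}

We write $\varepsilon:=\varepsilon(f)$.

$\bullet$ \textit{A small Blaschke product}: let
\begin{align*}
\beta(z):=\prod_{l=1}^m\frac{b_l-z}{b_l+z}.
\end{align*}
We claim that
\begin{align}
|\beta(\rho)|\leq Ck^{-n-1}e^{-r\rho}\quad\forall\rho\in[1,k].\label{blaschke}
\end{align}
Every factor has modulus at most one at $\rho$. The factors with $2^l\leq\rho<2^{l+1}$ contribute at most $3^{-q}\leq k^{-n-3}$. This use of geometrically spaced zeros is due to Newman \cite{Newman}.

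The first $J$ factors contribute $\exp(-\sum_{j<J}G(jd))$, where $d:=k/J\leq\pi/r$ and
\begin{align*}
G(t):=\ln\left|\frac{\sqrt{k^2-t^2}+\rho}{\sqrt{k^2-t^2}-\rho}\right|\geq0.
\end{align*}
Write $t=k\cos\theta$ and $\rho=k\sin\alpha$. The Fourier series of $\ln|\tan|$ gives
\begin{align*}
G=\ln\left|\frac{\tan\frac{\theta+\alpha}{2}}{\tan\frac{\theta-\alpha}{2}}\right|=4\sum_{l\text{ odd}}\frac{\sin l\theta\,\sin l\alpha}{l}.
\end{align*}
Integrating against $k\sin\theta$ over $(0,\pi/2)$, we find $\int_0^kG\,dt=\pi\rho$.

The function $G$ increases up to $t_o:=\sqrt{k^2-\rho^2}$ and decreases afterwards. Split $[0,k]$ into $J$ cells of length $d$, and let $I$ be a cell containing $t_o$. On each other cell, $G$ is at most its value at the endpoint nearest to $I$, and these endpoints are distinct. Hence $d\sum_{j<J}G(jd)\geq\pi\rho-\int_IG\,dt$. Moreover,
\begin{align*}
G(t)\leq\ln\frac{4k^2}{|t^2-t_o^2|}\leq2\ln\frac{2k}{|t-t_o|},
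\end{align*}
so $\int_IG\,dt\leq2d\ln(4eJ)$. The first $J$ factors therefore contribute at most $(4eJ)^2e^{-r\rho}$, and \eqref{blaschke} follows.

$\bullet$ \textit{Interpolation}: consider the Chebyshev--Markov rational function (see \cite{BE})
\begin{align*}
W(s):=\tfrac12\big(\beta(z)+\beta(-z)\big),\qquad z^2=k^2-s.
\end{align*}
It is a ratio of two polynomials of degree $m$ in $s$, with $W(\infty)=(-1)^m$. For $y\geq0$,
\begin{align*}
W(k^2+y^2)=\cos\Phi(y).
\end{align*}
By \eqref{gains}, its zeros are exactly the points $s_i=k^2+y_i^2$, and they are simple. Hence
\begin{align*}
P(s):=\frac{1}{W(s)}=(-1)^m+\sum_{i=1}^m\frac{c_i}{s-s_i},
\end{align*}
where $|c_i|=2y_i/\Phi'(y_i)$. From $2/(k^2+y^2)\leq\Phi'(y)\leq2m$ and $|\sin\Phi(y)|\leq2my$, we obtain
\begin{align}
|c_i|\lesssim1,\quad\text{and}\quad|W|\leq1,\ |W'|\leq2m^2\ \text{on }[k^2,+\infty).\label{Wbounds}
\end{align}
Define $g:=\sum_{j\leq N}P(\lambda_j)f_j\varphi_j\in E_\lambda$. We have
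\begin{align*}
\frac{P(s)-P(\lambda_j)}{s-\lambda_j}=\sum_{i=1}^m\frac{c_i}{(s-s_i)(s_i-\lambda_j)}.
\end{align*}
Multiplying by $f_j\psi_j$ and summing over $j$ gives
\begin{align}
P(s)R_f(s)-R_g(s)=\sum_{i=1}^m\frac{c_i}{s-s_i}R_f(s_i).\label{interp}
\end{align}
By \eqref{sample} and continuity, for $s=|\xi|^2\notin\{s_1,\ldots,s_m\}$,
\begin{align}
|P(s)\hat f(\xi)-\hat g(\xi)|\lesssim\varepsilon\sum_{i=1}^m\frac{1}{|s-s_i|}.\label{interpF}
\end{align}

$\bullet$ \textit{Analysis of the high frequencies}: for $s\geq k^2$, we have $|W(s)|\leq\min\{1,2m^2|s-s_i|\}$ for every $i$, by \eqref{Wbounds}. Also, $|\hat g|\leq C\|g\|_\Omega$. Multiplying \eqref{interpF} by $|W(s)|$, we get
\begin{align}
\mathcal{M}:=\sup_{|\eta|\geq k}|\hat f(\eta)|\leq C\|g\|_\Omega+\lambda^C\varepsilon.\label{high}
\end{align}

$\bullet$ \textit{Analysis of the low frequencies}: let $\mathcal{O}:=\{\xi:|\xi|^2\leq k^2-1\}$. For $\xi\in\mathcal{O}$, set $\rho:=\sqrt{k^2-|\xi|^2}\in[1,k]$. Lemma~\ref{lemF} gives $|\hat f(\xi)|\leq e^{r\rho}\mathcal{M}$. On the other hand,
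\begin{align*}
|P(|\xi|^2)|=\frac{2|\beta(\rho)|}{1+\beta(\rho)^2}\leq Ck^{-n-1}e^{-r\rho}
\end{align*}
by \eqref{blaschke}. The two exponentials cancel. Since $s_i-|\xi|^2\geq1$, \eqref{interpF} and \eqref{high} yield
\begin{align}
\max_{\mathcal{O}}|\hat g|\leq Ck^{-n-1}\|g\|_\Omega+\lambda^C\varepsilon.\label{low}
\end{align}

Next, every $h\in E_\lambda$ belongs to $H_0^1(\Omega)$ and satisfies $\int|\xi|^2|\hat h|^2\leq\lambda\int|\hat h|^2$. As $k^2=\lambda+2$,
\begin{align*}
2\int|\hat h|^2\leq\int(k^2-|\xi|^2)|\hat h|^2\leq\int|\hat h|^2+k^2\int_{\mathcal{O}}|\hat h|^2.
\end{align*}
It follows that
\begin{align}
\|h\|_\Omega\leq Ck^{1+n/2}\max_{\mathcal{O}}|\hat h|\quad\forall h\in E_\lambda.\label{mass}
\end{align}
Taking $h=g$ and using \eqref{low}, we get $\|g\|_\Omega\leq Ck^{-n/2}\|g\|_\Omega+\lambda^C\varepsilon$. For large $\lambda$, the first term on the right is absorbed, so that
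\begin{align}
\|g\|_\Omega\lesssim\varepsilon,\qquad\mathcal{M}\lesssim\varepsilon.\label{gsmall}
\end{align}
Taking $h=f$ in \eqref{mass} now gives $\|f\|_\Omega\lesssim e^{rk}\mathcal{M}\lesssim e^{r\sqrt{\lambda}}\varepsilon$.

\subsection{Proof of \eqref{key2}}

A direct use of \eqref{key1} would lose a factor $e^{r\sqrt{\lambda}}$. We avoid this loss by showing that $f$ is small in a thin boundary layer. Let $K:=\lambda^2$ and $\delta:=K^{-2}$. For $h\in E_\lambda$, set
\begin{align*}
[h]:=\sup\{\|sR_h(s)\|_{\partial\Omega}:s\in\mathbb{C},\ |s|\geq K^2\}.
\end{align*}
The function $sR_h(s)$ is holomorphic there and tends to $\Tn h$ at infinity. So the supremum is attained on $|s|=K^2$, and $\|\Tn h\|_{\partial\Omega}\leq[h]$.

$\bullet$ \textit{Analysis on the circle $|s|=K^2$}: there, each factor of $\beta(\pm z)$ has modulus at most $1+Ck/K$. Since $m\leq Ck$, we have $|W(s)|\leq2$. Also, $|s-s_i|\geq1$. Multiplying \eqref{interp} by $W(s)$ and using \eqref{trace} and \eqref{gsmall}, we obtain $\|R_f(s)\|_{\partial\Omega}\lesssim\varepsilon$. Let $h_i:=(s_i+\Delta)^{-1}f\in E_\lambda$. From \eqref{defR},
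\begin{align*}
R_{h_i}(s)&=\frac{R_f(s_i)-R_f(s)}{s-s_i},\\
R_{\Delta h}(s)&=\Tn h-sR_h(s).
\end{align*}
Thus $[h_i]\lesssim\varepsilon$, and $[\Delta h]\leq2K^2[h]$ for all $h\in E_\lambda$. Hence
\begin{align}
[h_i]+[\Delta h_i]+[\Delta^2h_i]\lesssim\varepsilon.\label{brackets}
\end{align}

$\bullet$ \textit{Analysis of the boundary layer}: let $h\in E_\lambda$. By \eqref{sample}, $|\hat h(\xi)|\leq C[h]|\xi|^{-2}$ for $|\xi|\geq K$. Let $\tilde h$ be the real function whose Fourier transform is $\hat h$ for $|\xi|\leq K$ and zero elsewhere. Since $n\leq3$, we have $\|h-\tilde h\|_{L^2(\R^n)}\leq C[h]$. Fix $x_o\in\partial\Omega$ and define
\begin{align*}
\Psi(t):=\int_{|x|<\delta}\tilde h\big(x_o+x+t\mathbf{n}(x_o)\big)^2dx.
\end{align*}
This is the Fourier transform of a finite measure supported in $[-2K,2K]$. Let $L:=1+\mathrm{diam}\,\Omega$. The ball of radius $\delta$ centered at $x_o+t\mathbf{n}(x_o)$ misses $\Omega$ when $t\leq-L$ and, by convexity, when $t\geq\delta$. For such $t$, $\Psi(t)\leq C[h]^2$. Lemma~\ref{lemF} in one dimension, after centering the interval $(-L,\delta)$, gives
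\begin{align*}
\Psi(0)\leq Ce^{2K\sqrt{L\delta}}[h]^2=Ce^{2\sqrt{L}}[h]^2.
\end{align*}
The layer $\Omega':=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)<\delta/2\}$ is covered by $C\delta^{1-n}$ balls of radius $\delta$ centered on $\partial\Omega$. Hence $\|h\|_{L^2(\Omega')}\lesssim[h]$.

By \eqref{brackets}, the norms of $h_i$, $\Delta h_i$ and $\Delta^2h_i$ in $L^2(\Omega')$ are thus $\lesssim\varepsilon$. Both $h_i$ and $\Delta h_i$ vanish on $\partial\Omega$. We apply the local elliptic estimates with cutoffs at scale $\delta$, whose constants are bounded by powers of $\delta^{-1}=\lambda^4$. They bound $\Delta h_i$ in $H^2$, and then $h_i$ in $H^3$, by $\lambda^C\varepsilon$ on the layers of widths $\delta/4$ and $\delta/8$, respectively. Since $R_f(s_i)=\Tn h_i$, the trace theorem gives \eqref{key2}. This completes the proofs of Lemma~\ref{lemK} and Theorem~\ref{thm1}.

\section{Lower Bounds and Nonconvex Domains}\label{sec5}

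In this section, $\Omega$ need not be convex.

\begin{theorem}\label{thm2}
Let $\Omega\subset\R^n$, $n\geq2$, be a bounded $\mathcal{C}^3$ domain with inradius $r$, and let $\lambda\geq\lambda_\Omega$.
\begin{itemize}
\item[(i)] If $\Omega$ is a ball, then $m^*$ is the number of zeros of the Bessel function $J_{n/2-1}$ in $(0,r\sqrt{\lambda}]$. In particular, $m^*=r\sqrt{\lambda}/\pi+O(1)$.
\item[(ii)] If $m^*\leq m\leq N$ and $1\leq\gamma_1<\cdots<\gamma_m$, then
\begin{align}
\|A\|\geq\lambda^{-C}e^{2r\sqrt{\lambda}}.\label{lower1}
\end{align}
\item[(iii)] If, in addition, $\partial\Omega$ is real analytic, then
\begin{align}
\ln\|A\|\geq c\big(\lambda^{n/2}/m\big)^{\frac{1}{n-1}}-C\sqrt{\lambda}.\label{lower2}
\end{align}
\end{itemize}
\end{theorem}

Adding lifts increases $Q$, so \eqref{gain} persists when \eqref{gains} is completed to a list of $N$ parameters. On every convex $\mathcal{C}^3$ domain, the infimum of $\ln\|A\|$ over parameters at least one is therefore
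\begin{align*}
2r\sqrt{\lambda}+O(\ln\lambda),
\end{align*}
both with $N$ lifts and with the number of lifts of Theorem~\ref{thm1}.

On a particular domain, $m^*$ may be much smaller than the bound \eqref{count}. Item (iii) shows that, for analytic boundaries, this is of limited use: a gain matrix of size $e^{O(\sqrt{\lambda})}$ requires at least a constant times $\sqrt{\lambda}$ lifts. When a single lift is admissible, it gives $\|A\|\geq e^{c\lambda}$ in $2$-D and $\|A\|\geq e^{c\lambda^{3/4}}$ in $3$-D.

\begin{proposition}\label{prop}
On every bounded $\mathcal{C}^3$ domain, for $\lambda\geq\lambda_\Omega$,
\begin{align}
m^*\leq\frac{e}{2}\,r\sqrt{\lambda}+C\ln\lambda.\label{general}
\end{align}
Moreover, \eqref{count} and \eqref{gain} hold if $r$ is replaced, there and in the design, by the inradius of the convex hull of $\Omega$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm2}}

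$\bullet$ \textit{Item (i)}: choose eigenfunctions that are products of a radial function and an element $Z$ of an orthonormal basis of spherical harmonics. Each normal derivative is a nonzero multiple of $Z$, so \eqref{vanish} splits into one system for each $Z$. If $Z$ has degree $\ell$, the corresponding eigenvalues in $(0,\lambda]$ are distinct. Their number $N_\ell$ is the number of zeros of $J_{\ell+n/2-1}$ in $(0,r\sqrt{\lambda}]$. Up to nonzero column factors, the system has an $m\times N_\ell$ Vandermonde matrix, which is injective exactly when $m\geq N_\ell$. Bessel zeros increase with the order, and the $l$th zero of a fixed order is $l\pi+O(1)$ \cite[Ch.~15]{Watson}. Hence $m^*=N_0=r\sqrt{\lambda}/\pi+O(1)$.

$\bullet$ \textit{Item (ii)}: let $x_o$ be the center of a largest ball in $\Omega$, and set $\delta:=\lambda^{-1/2}$ and $a:=r-2\delta$. Let $\chi\geq0$ be a standard mollifier of radius $\delta$ centered at $x_o$, and let $\chi_j:=\langle\chi,\varphi_j\rangle_\Omega$. Then $\chi_1\geq c$ and $\|\Delta\chi\|_\Omega\lesssim1$. Consider the entire function $\Theta(t):=\cos(a\sqrt{t-\lambda})$, familiar from Dolph--Chebyshev windows, and let
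\begin{align*}
f:=\sum_{j=1}^N\Theta(\lambda_j)\chi_j\varphi_j.
\end{align*}
The first coefficient alone gives
\begin{align}
\|f\|_\Omega\geq c\cosh\big(a\sqrt{\lambda-\lambda_1}\big)\geq ce^{r\sqrt{\lambda}}.\label{big}
\end{align}

Fix $s\geq\lambda+1$, and let
\begin{align*}
\Xi(t):=\frac{\Theta(t)-\Theta(s)}{s-t},\qquad h:=\sum_{j\geq1}\Xi(\lambda_j)\chi_j\varphi_j.
\end{align*}
We locate the support of $h$ by the argument of \cite{CGT}. The function $\tau\mapsto\Xi(\tau^2)$ is even, entire of exponential type $a$, and square integrable on $\R$. By the Paley--Wiener theorem, it is a superposition of the functions $\cos(t\tau)$ with $|t|\leq a$. So $h$ is a superposition of the waves $\cos(t\sqrt{-\Delta})\chi$ with $|t|\leq a$. By finite speed of propagation, $h$ vanishes for $|x-x_o|>r-\delta$. In particular, $\Tn h=0$, and
\begin{align*}
R_f(s)=\Tn\big((s+\Delta)^{-1}f-h\big)=\Tn\sum_{j\geq1}\omega_j\chi_j\varphi_j,
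\end{align*}
where $\omega_j=\Theta(s)/(s-\lambda_j)$ for $j\leq N$, and $\omega_j=-\Xi(\lambda_j)$ for $j>N$. On $[\lambda,+\infty)$, we have $|\Theta|\leq1$ and $|\Theta'|\leq a^2/2$. Hence $|\omega_j|\leq\max\{1,r^2/2\}$ for all $j$. By \eqref{trace}, $\|R_f(s)\|_{\partial\Omega}\leq C\|\Delta\chi\|_\Omega\lesssim1$, uniformly in $s\geq\lambda+1$. Since $m\leq N$, we get $\varepsilon(f)\lesssim1$. Together with \eqref{eps} and \eqref{big}, this proves \eqref{lower1}.

$\bullet$ \textit{Item (iii)}: we use analytic regularity up to the boundary \cite{MN} in the following form. If $H$ is harmonic in $\Omega\times(-1,1)$, and is smooth up to and zero on $\partial\Omega\times(-1,1)$, then
\begin{align*}
|\partial_x^\alpha H(x,0)|\leq C^{|\alpha|+1}\alpha!\,\|H\|_{L^2}\quad\forall x\in\bar\Omega,\ \forall\alpha.
\end{align*}
Apply this to $H(x,y)=\varphi_j(x)e^{y\sqrt{\lambda_j}}$, $j\leq N$. In analytic charts of $\partial\Omega$, each $\psi_j$ then extends holomorphically to polydiscs of fixed size, where it is bounded by $Ce^{\sqrt{\lambda}}$.

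Partition $\partial\Omega$ into finitely many small pieces, independent of $\lambda$, each contained in a chart. Let $X_d$ be the space of functions that are polynomials of degree less than $d$ on each piece, in the coordinates of its chart. Then $\dim X_d\leq C_od^{n-1}$, with $C_o$ depending only on $\Omega$. Taylor expansion shows that the $L^2$ distance from $\psi_j$ to $X_d$ is at most $Ce^{\sqrt{\lambda}-d}$.

Let $d\geq0$ be the largest integer with $mC_od^{n-1}<N$. By counting dimensions, there is $f\in E_\lambda$ with $\|f\|_\Omega=1$ and $R_f(s_i)\perp X_d$ for every $i$. The norm of $R_f(s_i)$ then equals its distance to $X_d$. As $s_i-\lambda_j\geq1$, this distance is at most $C\sqrt{N}e^{\sqrt{\lambda}-d}$. Hence
\begin{align*}
\|A\|^{-1}\leq\varepsilon(f)^2\leq CN^2e^{2\sqrt{\lambda}-2d}.
\end{align*}
Since $d+1\geq(N/(C_om))^{1/(n-1)}$ and $N\geq c\lambda^{n/2}$, \eqref{lower2} follows.

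\subsection{Proof of Proposition \ref{prop}}

The proof of \eqref{key1} uses convexity only through Lemma~\ref{lemF}. Applying that lemma to the convex hull of $\bar\Omega$ gives the second assertion.

For \eqref{general}, let $m:=m^*-1$ and $p:=2m-n$. We may assume $p\geq1$. There is $h\in E_\lambda$ with $\|h\|_\Omega=1$ that satisfies \eqref{vanish}. Using \eqref{green} $m$ times, we see that $|\xi|^{2m}\hat h$ is the Fourier transform of $(-\Delta)^mh\in E_\lambda$. Its $L^2$ norm is thus at most $C\lambda^m$. The Cauchy--Schwarz inequality on $\{|\xi|\leq\sqrt{\lambda}\}$ and on its complement gives
\begin{align*}
\int|\xi|^p|\hat h(\xi)|d\xi\leq C\lambda^{p/2+n/4}.
\end{align*}
So $h\in\mathcal{C}^p(\R^n)$, and its directional derivatives of order $p$ are bounded by $C\lambda^{p/2+n/4}$. As $h=0$ outside $\Omega$, its derivatives of order at most $p$ vanish on $\partial\Omega$. Every point of $\Omega$ is within distance $r$ of $\partial\Omega$, so Taylor's formula yields
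\begin{align*}
1=\|h\|_\Omega\leq C\lambda^{n/4}\frac{(r\sqrt{\lambda})^p}{p!}\leq C\lambda^{n/4}e^{er\sqrt{\lambda}-p}.
\end{align*}
Hence $p\leq er\sqrt{\lambda}+C\ln\lambda$, which is \eqref{general}.

\section{Examples}\label{sec6}

The simulations in \cite{Source} use the ball of radius $2$ and $\lambda=6.6141$, with five lifts in $2$-D and four in $3$-D. Here $r\sqrt{\lambda}\approx5.14$. The first two zeros of $J_0$ are approximately $2.40$ and $5.52$, and those of $J_{1/2}$ are $\pi$ and $2\pi$. By Theorem~\ref{thm2}(i), one lift is enough in both cases. On the same disk with $\lambda=100$, the tabulated Bessel zeros give $N=92$ and $m^*=6$. On a $3$-D ball, $m^*=\lfloor r\sqrt{\lambda}/\pi\rfloor$ exactly. The design \eqref{gains} contains $O(\ln^2\lambda)$ additional lifts, so it improves on $N$ only for large $\lambda$.

For a domain without central symmetry, take an equilateral triangle with slightly rounded corners. The narrowest strip containing it has half-width close to $3r/2$, and the smallest disk containing it has radius close to $2r$. By Theorems~\ref{thm1} and~\ref{thm2}, the optimal exponent of its gain matrix is nevertheless that of its inscribed disk.

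\section{Conclusion and Perspectives}

On a convex domain with full boundary actuation and large $\lambda$, the controller of \cite{Munteanu} works with $r\sqrt{\lambda}/\pi+O(\ln^2\lambda)$ lifts instead of $N$. The reduction costs nothing in the exponential size of the gain matrix, whose optimal value is $e^{2r\sqrt{\lambda}}$. In $2$-D and $3$-D, it comes with quantitative $H^2$ and max-norm estimates.

Some questions are left open. We do not know whether the remainder in \eqref{count} can be made bounded, or whether $e/2$ can be replaced by $1/\pi$ in \eqref{general}. Our lower bounds concern $A$, that is, the individual inputs $v_i$. Their sum may involve cancellations, and we do not claim that the exponent in \eqref{decay} is optimal. Finally, \eqref{sample} involves the whole boundary, so actuation on a part of it requires another argument.

\appendix

\subsection{Proof of Lemma \ref{lemF}}

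We apply the maximum principle on an analytic disc through $\xi$, a standard device of pluripotential theory \cite{Poletsky}. The poles of the disc are placed by an electrostatic argument in the manner of Stieltjes \cite[Sec.~6.7]{Szego}.

Let $\mathcal{K}$ be the convex set. Translating it does not change $|F|$ at real points, so we center a largest ball at the origin. Consider the unit vectors $\nu$ with $\max_{x\in\mathcal{K}}x\cdot\nu=r$. Their convex hull contains the origin, since otherwise the ball could be moved and enlarged. Hence there are distinct unit vectors $\nu_1,\ldots,\nu_p$, $p\geq2$, and weights $a_j>0$, such that
\begin{align*}
\textstyle\sum_ja_j=1,\quad\sum_ja_j\nu_j=0,\quad x\cdot\nu_j\leq r\ \ \forall x\in\mathcal{K}.
\end{align*}
Let $\rho:=\sqrt{k^2-|\xi|^2}$ and $\kappa_{jl}:=a_ja_l(1-\nu_j\cdot\nu_l)$, which is positive for $j\neq l$. On the set $\theta_1<\cdots<\theta_p<\theta_1+2\pi$, define
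\begin{align*}
\mathcal{E}(\theta):=\sum_ja_j(\xi\cdot\nu_j)\theta_j+2\rho\sum_{j<l}\kappa_{jl}\ln\sin\frac{\theta_l-\theta_j}{2}.
\end{align*}
Since $\sum_ja_j\nu_j=0$, this function is invariant under a common shift of the angles. On the bounded slice $\theta_1=0$, it tends to $-\infty$ at the boundary. It therefore has a maximizer, at which, for every $j$,
\begin{align}
a_j\,\xi\cdot\nu_j+\rho\sum_{l\neq j}\kappa_{jl}\cot\frac{\theta_j-\theta_l}{2}=0.\label{equil}
\end{align}
Set $z_j:=e^{\ii\theta_j}$, $H_j(z):=(z_j+z)/(z_j-z)$, and
\begin{align*}
\zeta(z)&:=\xi+\ii\rho\textstyle\sum_ja_jH_j(z)\nu_j,\\
\tau(z)&:=\rho\textstyle\sum_ja_jH_j(z).
\end{align*}
Then $\zeta(0)=\xi$, $\tau(0)=\rho$, and
\begin{align*}
\zeta\cdot\zeta+\tau^2=|\xi|^2&+2\ii\rho\sum_ja_j(\xi\cdot\nu_j)H_j\\
&+2\rho^2\sum_{j<l}\kappa_{jl}H_jH_l.
\end{align*}
This rational function is bounded at infinity and has at most simple poles, at the points $z_j$. Since $H_l(z_j)=\ii\cot\frac{\theta_j-\theta_l}{2}$, its residues vanish by \eqref{equil}. It is thus constant, and its value at $z=0$ gives
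\begin{align}
\zeta\cdot\zeta+\tau^2\equiv k^2.\label{quadric}
\end{align}

For $|z|<1$, we have $\mathrm{Re}\,H_j>0$, so that $x\cdot\mathrm{Im}\,\zeta\leq r\,\mathrm{Re}\,\tau$ for all $x\in\mathcal{K}$. Hence $F(\zeta(z))e^{-r\tau(z)}$ is holomorphic and bounded in the unit disc. It is continuous up to the circle, except at the points $z_j$. At the other points of the circle, each $H_j$ is purely imaginary. There, $\zeta$ is real, $|e^{-r\tau}|=1$, and $|\zeta|\geq k$ by \eqref{quadric}. The maximum principle for bounded holomorphic functions gives
\begin{align*}
|F(\xi)|e^{-r\rho}\leq\sup_{|\eta|\geq k}|F(\eta)|,
\end{align*}
as claimed.

\end{document}
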